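# A Variable Metric Newton Proximal Extragradient Method and Summable Oracle Bounds for Every Regular Lipschitz Profile of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f=g+h$, where $g$ and $h$ are convex and $g$ has an $L$-Lipschitz Hessian. The accelerated Newton proximal extragradient method of Monteiro and Svaiter has error $\mathcal O(Ld_0^3/k^{7/2})$, where $d_0$ is the initial distance to the solution set. We sharpen this bound in two ways.

Let $L_k$ be the smallest Lipschitz constant that the Hessian has as a quadratic form on a subspace of codimension less than $k$. Let $\Lambda_k\ge L_k$ be any nonincreasing sequence such that $\Lambda_1\ge L$ and $k^\beta\Lambda_k$ is nondecreasing for some $\beta>0$. We give a deterministic method whose only parameter is $L$. After $k$ oracle calls it has error $\mathcal O(\Lambda_kd_0^3/k^{7/2})$ and a subgradient $v_k$ of norm $\mathcal O(\Lambda_kd_0^2/k^{7/2})$, with constants depending only on $\beta$. Thus $L_k\le L/k^\beta$ yields the rate $k^{-7/2-\beta}$, however large $\beta$ is.

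Both bounds also hold in a summable form. With no assumption on $L_k$, this form is $\sum_k k^{4/3}(f(y_k)-f_*)^{2/3}=\mathcal O(L^{2/3}d_0^2)$ and $\sum_k k^{5/2}\|v_k\|=\mathcal O(Ld_0^2)$. For every sequence $\Lambda_k$ as above, the corresponding series characterize, up to constants, the nonincreasing error curves that can be forced on all deterministic methods in sufficiently high dimension. Only evaluations of $g$ and its derivatives are counted, and auxiliary problems are assumed to be solved exactly.

**Key words:** oracle complexity, proximal extragradient, accelerated Newton, variable metric, inscribed ellipsoid, lower bounds, convex programming

## 1 Introduction

Many convex optimization problems have the form

$$f_*:=\min\{f(x):=g(x)+h(x)\ :\ x\in\mathbb E\},\tag{1}$$

where $h$ is given explicitly and $g$ has an $L$-Lipschitz Hessian. Building on the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [21], Monteiro and Svaiter [17] introduced the accelerated Newton proximal extragradient (A-NPE) method for (1). By Theorems 4.1 and 6.4 of [17], $k$ iterations give

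$$f(y_k)-f_*=\mathcal O\left(\frac{Ld_0^3}{k^{7/2}}\right),\qquad \min_{i\le k}\|v_i\|=\mathcal O\left(\frac{Ld_0^2}{k^3}\right).\tag{2}$$

Here the $v_i$ are approximate subgradients and $d_0$ is the initial distance to the solution set. Each iteration includes a line search of logarithmic cost.

Kovalev and Gasnikov [12] and Carmon et al. [6] removed the logarithmic cost. The exponent in the second bound was raised to $7/2$ by Dvurechensky et al. [10], for $h=0$ and up to logarithms, and by Ji and Lan [11] for composite problems. For a fixed $k$, and in terms of $L$ and $d_0$ alone, the exponent $7/2$ is optimal. This was shown by Arjevani, Shamir and Shiff [2] for deterministic methods; see Dorn [8] for randomized ones.

Faster rates are known for special feasible sets. Loginov et al. [15] obtain the exponent $5$, up to logarithms, on an $\ell_1$ ball, and [16] contains related first-order results. For gradient methods, Liu et al. [14] exploit decay of the eigenvalues of the Hessian itself.

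The goal of this paper is to improve (2), under the assumptions of [17], in two respects that the lower bounds leave open.

First, $L$ measures the variation of the Hessian in its worst direction, whereas the hard functions of [2] have on the order of $k$ equally bad directions. We therefore consider the Lipschitz constant $L_k$ that remains when the best choice of $k-1$ directions is discarded. Let $\{\Lambda_k\}$ be any regular majorant of $\{L_k\}$, in the sense of Definition 2.2, and put $\omega_k=\Lambda_k/k^{7/2}$. We present a variable metric Newton proximal extragradient (VM-NPE) method which, after $k$ oracle calls, provides $y_k$ and $v_k\in\partial f(y_k)$ such that

$$f(y_k)-f_*=\mathcal O(\omega_kd_0^3),\qquad \|v_k\|=\mathcal O(\omega_kd_0^2).$$

The method is given $L$, but neither the majorant nor the directions. If $L_k\le L/k^\beta$, the exponent is $7/2+\beta$. There is no upper limit on $\beta$, no logarithmic factor and no dependence on the dimension.

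Second, a function that is hard at one value of $k$ need not be hard at others. We prove that

$$\sum_{k\ge2}\frac1k\left(\frac{f(y_k)-f_*}{\omega_k}\right)^{2/3}=\mathcal O(d_0^2),\qquad \sum_{k\ge2}\frac1k\,\frac{\|v_k\|}{\omega_k}=\mathcal O(d_0^2).\tag{3}$$

The pointwise bounds would only majorize these series by the harmonic series. Hence (3) adds to the optimal worst-case bounds even for the majorant $\Lambda_k\equiv L$, which is always available. A first-order precedent is the summability of $k(f(y_k)-f_*)$ for damped accelerated gradient methods [7, 3].

We also prove a converse. Any finite nonincreasing curve that satisfies one of the bounds in (3) with a small constant can be forced on every deterministic method, at all its indices at once. This requires the dimension to be at least ten times the horizon.

Our construction borrows several ideas.

- The basic step is the cubic Newton step of [18], checked by a relative error test as in [21, 17].
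- The metric changes by space dilation in the sense of Shor [20]. Variable metric HPE methods appear in [19].
- The extrapolation point comes from a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [22]. The regularized objective is the Gaussian relative entropy used in confidence-weighted learning [9]. Combinations of acceleration with centers of localization sets appear in [4, 15, 16]; see also [23].
- Small subgradients are obtained by accumulative regularization [1, 13, 11].

The main new ingredient is a rule for choosing the dilations whose total cost is controlled by the numbers $L_k$.

Section 2 fixes the setting. Section 3 describes the metric update and bounds its cost. Section 4 uses it in an accelerated procedure for strongly convex problems. Section 5 states the VM-NPE method and proves the main result, Theorem 5.1. Section 6 proves the converse, Section 7 gives special cases, and Section 8 discusses limitations.

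## 2 Basic definitions and notation

This section introduces the assumptions, the Lipschitz profile and the Newton step.

The space $\mathbb E$ is a finite-dimensional Euclidean space of column vectors. For a matrix $H\succ0$ and a symmetric matrix $E$, we write

$$\|w\|_H=\langle Hw,w\rangle^{1/2},\qquad |E|_H=\max\{|\langle Ew,w\rangle|:\|w\|_H\le1\}.$$

By symmetry, $|\langle Ew,w'\rangle|\le|E|_H\|w\|_H\|w'\|_H$. As in Section 6 of [17], we assume:

**C.1)** $g$ and $h$ are proper closed convex functions;

**C.2)** $g$ is twice differentiable at every point of a closed convex set $\Omega\supseteq\operatorname{dom}h$;

**C.3)** $g''$ is $L$-Lipschitz on $\Omega$, for a known $L>0$;

**C.4)** the solution set $X_*$ of (1) is nonempty.

An *oracle call* at $x\in\Omega$ returns $g(x)$, $\nabla g(x)$ and $g''(x)$. Computations involving only $h$, $\Omega$ and past answers are not counted.

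**Definition 2.1.** *Let $\mathcal E$ consist of the zero matrix and all quotients $(g''(x)-g''(y))/\|x-y\|$ with distinct $x,y\in\Omega$. For a subspace $V$ and an integer $k\ge1$, let*

$$L(V):=\sup\{|\langle Ew,w\rangle|:E\in\mathcal E,\ w\in V,\ \|w\|\le1\},\qquad L_k:=\min_{\operatorname{codim}V<k}L(V).$$

*The sequence $\{L_k\}$ is the Lipschitz profile of $g''$.*

The minimum exists because $L(V)$ depends continuously on the orthogonal projector onto $V$. The profile is nonincreasing and vanishes for $k>\dim\mathbb E$. Its first term $L_1\le L$ is the least Lipschitz constant of $g''$ on $\Omega$.

**Definition 2.2.** *Let $\beta>0$. A positive sequence $\{\Lambda_k\}_{k\ge1}$ is $\beta$-regular if $\Lambda_k$ is nonincreasing and $k^\beta\Lambda_k$ is nondecreasing. It is a $\beta$-regular majorant if, in addition, $\Lambda_1\ge L$ and $\Lambda_k\ge L_k$ for all $k$.*

Majorants exist for every $\beta$. One is $\Lambda_k\equiv L$, and the smallest is

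$$\Lambda_k=\max\Big\{Lk^{-\beta},\ \max_{i\le k}\,(i/k)^\beta L_i\Big\}\le L.$$

In Sections 3–5 we fix a $\beta$-regular majorant, which is used only in the analysis. The constants in $\mathcal O(\cdot)$ depend only on $\beta$. Set

$$\omega_k:=\frac{\Lambda_k}{k^{7/2}},\qquad \mathcal N(\kappa):=\min\{k\ge1:\omega_k\le\kappa\}\quad(\kappa>0),\qquad p:=\beta+\frac72.$$

The function $\mathcal N$ is nonincreasing, and regularity means that

$$\left(\frac lk\right)^{7/2}\le\frac{\omega_k}{\omega_l}\le\left(\frac lk\right)^{p},\qquad 1\le k\le l.\tag{4}$$

Let $g_x$ be the second-order Taylor polynomial of $g$ at $x$. The letter $F$ always denotes a function $f+q$, where $q$ is a known convex quadratic.

**Definition 2.3.** *Given $x\in\Omega$, $H\succeq I$ and $M>0$, the Newton step for $F$ at $(x,H,M)$ computes*

$$\tilde y=\operatorname*{argmin}_w\Big\{g_x(w)+h(w)+q(w)+\frac M3\|w-x\|_H^3\Big\},\qquad s=\tilde y-x,$$

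$$e=\nabla g(\tilde y)-\nabla g(x)-g''(x)s,\qquad v=e-M\|s\|_HHs.$$

*The step is accepted if $\|e\|_{H^{-1}}\le\frac M2\|s\|_H^2$, and rejected otherwise.*

The minimized function is closed, strictly convex and coercive, so $\tilde y\in\operatorname{dom}h$ is well defined. A Newton step makes two oracle calls.

**Lemma 2.4.** *Every Newton step satisfies $v\in\partial F(\tilde y)$. Moreover:*

*a) if the step is accepted, then $r\|v\|_{H^{-1}}+\langle v,s\rangle\le2Mr^3$ for every $r>0$;*

*b) if $H=I$ and $M=L$, then the step is accepted, $\|v\|\le\frac32L\|s\|^2$, and $\|s\|\le3\|x-u_*\|$ for every minimizer $u_*$ of $F$.*

*Proof.* The inclusion follows from the optimality condition for $\tilde y$. An accepted step satisfies

$$\|v\|_{H^{-1}}\le\tfrac32M\|s\|_H^2,\qquad \langle v,s\rangle\le-\tfrac12M\|s\|_H^3.$$

Since $t^2(3r-t)\le4r^3$ for $t\ge0$, this gives a). In case b), acceptance follows from C.3. The last bound follows from

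$$0\le\langle v,\tilde y-u_*\rangle\le-\tfrac12L\|s\|^3+\tfrac32L\|s\|^2\|x-u_*\|.\qquad\square$$

## 3 A metric update procedure

In this section we show how to change $H$ after a rejected step, and we bound the total cost of these changes. A rejection shows that the Hessian varies somewhere between $x$ and $\tilde y$. The following procedure locates such a variation.

**Metric Update Procedure**

**Input:** a rejected Newton step at $(x,H,M)$, with its vectors $s$ and $e$.

0) Set $w=H^{-1}e/\|e\|_{H^{-1}}$, $[a,b]=[0,1]$ and $j=1$.

1) Set $c=(a+b)/2$, call the oracle at $x+cs$, and form
$$E=\frac{g''(x+cs)-g''(x+as)}{(c-a)\|s\|}\in\mathcal E.$$

2) If $|E|_H\ge(3/2)^jM/8$, find $u$ with $\|u\|_H=1$ and $|\langle Eu,u\rangle|=|E|_H$. Output $H^+=H+(Hu)(Hu)^T$ and **stop**.

3) Otherwise, replace $[a,b]$ by a half $[a',b']$ for which $\langle\nabla g(x+b's)-\nabla g(x+a's),w\rangle$ is largest. Set $j\leftarrow j+1$ and go to step 1.

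**end**

Three remarks are in order. First, $s$ and $e$ are nonzero in a rejected step, so the procedure is well defined. Second, $u$ is an extreme generalized eigenvector of the pair $(E,H)$. Third, $H^+\succeq H$ and $\det H^+=2\det H$.

We call the final value of $|E|_H$ the *level* of the update. An update that makes $j$ calls has level at least $(3/2)^jM/8$.

**Lemma 3.1.** *The Metric Update Procedure stops.*

*Proof.* Define the continuous function

$$\psi(t)=\frac{\langle(g''(x+ts)-g''(x))s,w\rangle}{\|s\|_H^2},\qquad t\in[0,1].$$

Then $\psi(0)=0$, and the mean of $\psi$ on $[0,1]$ is $\|e\|_{H^{-1}}/\|s\|_H^2>M/2$. Step 3 keeps a half with the larger mean. Hence the mean of $\psi$ on $[a,b]$ always exceeds $M/2$.

Suppose the procedure never stops. At pass $j$ we have $c-a=2^{-j}$. Since $\|w\|_H=1$ and $\|s\|\le\|s\|_H$,

$$|\psi(c)-\psi(a)|\le2^{-j}|E|_H\le(3/4)^jM/8.$$

Summing over $j$ shows that $\psi(a)\le3M/8$ at every left endpoint. The intervals shrink to a point, so by continuity their means tend to a limit of at most $3M/8$. This is a contradiction. □

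For $t>0$, let $n(t)$ be the number of indices $k$ with $L_k>t$, and set

$$\Theta(t):=\sum_{m\ge0}(m+1)\,n(2^mt).$$

The next result combines the subspaces of Definition 2.1 into one quadratic bound.

**Lemma 3.2.** *For every $t>0$ there is $Q\succeq0$ such that $\log\det(I+Q)\le\Theta(t)\log8$ and*

$$|\langle Ew,w\rangle|\le2t\,\|w\|_{I+Q}^2,\qquad\forall E\in\mathcal E,\ w\in\mathbb E.\tag{5}$$

*Proof.* For $m\ge0$, choose a subspace $V_m$ of codimension at most $n(2^mt)$ with $L(V_m)\le2^mt$. Let $W_m=\bigcap_{i\ge m}V_i$. These subspaces increase with $m$ and equal $\mathbb E$ for large $m$. Let $\Pi_m$ be the orthogonal projector onto $W_{m+1}\cap W_m^\perp$. Its rank is at most $n(2^mt)$, because $W_m=W_{m+1}\cap V_m$.

Put $Q=4\sum_m8^m\Pi_m$. The ranges of the $\Pi_m$ are mutually orthogonal and $1+4\cdot8^m\le8^{m+1}$. This proves the determinant bound.

Let $w^m$ be the projection of $w$ onto $W_m$. Then $|\langle Ew^0,w^0\rangle|\le t\|w\|^2$. Since $w^m$ and $w^{m+1}$ lie in $V_{m+1}$,

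$$|\langle Ew^{m+1},w^{m+1}\rangle-\langle Ew^m,w^m\rangle|=|\langle E\Pi_mw,w^{m+1}+w^m\rangle|\le2^{m+2}t\,\|\Pi_mw\|\,\|w\|.$$

Summing over $m$, with $S=\sum_m2^m\|\Pi_mw\|$, we obtain

$$|\langle Ew,w\rangle|\le t\|w\|^2+4tS\|w\|\le2t\|w\|^2+4tS^2.$$

By the Cauchy–Schwarz inequality, $S^2\le2\sum_m8^m\|\Pi_mw\|^2=\frac12\langle Qw,w\rangle$. This gives (5). □

A *chain* is a finite sequence of metric updates in which the first starts from $H=I$ and each later one starts from the preceding output.

**Lemma 3.3.** *For every $t>0$, a chain contains at most $67\,\Theta(t)$ updates of level at least $4t$.*

*Proof.* Take $Q$ from Lemma 3.2 and define

$$\Psi(H)=\log\det(H+Q)-\log\det H\ge0.$$

Consider one update, with its $E$ and $u$. Let $\bar u=(H+Q)^{-1}Hu$ and $\nu=\langle Hu,\bar u\rangle$. Then $\|\bar u\|_{H+Q}^2=\nu\le1$, and the rank-one determinant formula gives

$$\Psi(H^+)-\Psi(H)=\log\frac{1+\nu}2\le0.$$

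We also have $\|u+\bar u\|_H\le2$ and

$$\|u-\bar u\|_H^2=1-2\nu+\|\bar u\|_H^2\le1-\nu.$$

Using (5) and $H\succeq I$, we conclude that

$$|E|_H=|\langle Eu,u\rangle|\le|\langle E\bar u,\bar u\rangle|+|\langle E(u-\bar u),u+\bar u\rangle|\le2t+2|E|_H\sqrt{1-\nu}.$$

If $|E|_H\ge4t$, then $\nu\le15/16$, so $\Psi$ decreases by at least $1/32$. The number of such updates is therefore at most $32\Psi(I)\le32\,\Theta(t)\log8\le67\,\Theta(t)$. □

**Proposition 3.4.** *There is $C_0\ge32$, depending only on $\beta$, with the following property. If $N$ is a positive integer and all updates of a chain use the same $M\ge C_0\Lambda_N$, then together they make at most $N$ oracle calls.*

*Proof.* Let $t\ge\Lambda_N$. If $L_k>t$, then $k<N$ and $t<\Lambda_k\le\Lambda_N(N/k)^\beta$. Hence $n(t)\le N(\Lambda_N/t)^{1/\beta}$, and so

$$\Theta(t)\le(1-2^{-1/\beta})^{-2}\,N\,(\Lambda_N/t)^{1/\beta}.$$

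An update that makes at least $j$ calls has level at least $4t_j$, where $t_j=(3/2)^jM/32\ge\Lambda_N$. By Lemma 3.3, the total number of calls is at most

$$67\sum_{j\ge1}\Theta(t_j)\le\frac{67\,N}{(1-2^{-1/\beta})^{2}}\left(\frac{32}{C_0}\right)^{1/\beta}\sum_{j\ge1}\left(\frac23\right)^{j/\beta}.$$

This is at most $N$ when $C_0$ is large enough. □

## 4 An accelerated cutting-plane procedure

This section develops a procedure that reduces a bound on the optimality gap of a strongly convex $F$ by a fixed factor.

The analysis in [17] tracks the squared distance from an auxiliary point to a solution. In our setting, each metric update could double that quantity. We therefore choose the auxiliary point by a rule for which an update has only an additive cost.

### 4.1 Regularized inscribed ellipsoids

Fix $y^0\in\Omega$ and $\gamma>0$. Let $\mathcal C$ be a finite list of linear inequalities $\langle a,\cdot\rangle\le b$, called *cuts*. A pair $(z,\Sigma)$ with $z\in\Omega$ and $\Sigma\succ0$ is *feasible* if $\langle a,z\rangle+\gamma\|a\|_\Sigma\le b$ for every cut. It is *optimal* if it minimizes

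$$\Phi(z,\Sigma):=\frac{\|z-y^0\|^2}{\gamma^2}+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\tag{6}$$

among the feasible pairs.

The function $\Phi$ is nonnegative and has compact sublevel sets. Thus an optimal pair exists whenever a feasible pair does. Finding one is a convex problem in $(z,\Sigma^{1/2})$.

The following lemma adapts to (6) the volume reduction argument for inscribed ellipsoids [22].

**Lemma 4.1.** *Let $(z,\Sigma)$ be optimal and $(z',\Sigma')$ be feasible. If $\langle v,z'-z\rangle+\gamma\|v\|_{\Sigma'}\le0$ for some $v\ne0$, then*

$$\Phi(z',\Sigma')\ge\Phi(z,\Sigma)+2\log(9/8).$$

*Proof.* Write $\Sigma=TT^T$ and $\Sigma'=TR^2T^T$, where $R$ is diagonal with entries $R_i>0$. Define

$$\bar z=\frac{z+z'}2,\quad d=\frac{z'-z}{2\gamma},\quad G=TRT^T,\quad \Sigma_1=T\Big(\frac{I+R}2\Big)^2T^T,\quad \Sigma_2=G+dd^T.$$

For every vector $a$, the triangle and Cauchy–Schwarz inequalities give

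$$\|a\|_{\Sigma_1}\le\tfrac12(\|a\|_\Sigma+\|a\|_{\Sigma'}),\qquad \|a\|_G^2\le\|a\|_\Sigma\|a\|_{\Sigma'}.\tag{7}$$

For a cut $(a,b)$, let $\sigma=(b-\langle a,z\rangle)/\gamma$ and $\sigma'=(b-\langle a,z'\rangle)/\gamma$. By (7), $\|a\|_{\Sigma_1}\le(\sigma+\sigma')/2$ and

$$\|a\|_{\Sigma_2}^2\le\sigma\sigma'+\frac{(\sigma-\sigma')^2}4=\Big(\frac{\sigma+\sigma'}2\Big)^2.$$

Hence $(\bar z,\Sigma_1)$ and $(\bar z,\Sigma_2)$ are feasible.

Both $\Sigma_1$ and $G$ are bounded above by $(\Sigma+\Sigma')/2$. The number $\log\det G$ is the average of $\log\det\Sigma$ and $\log\det\Sigma'$. Also, $\|\bar z-y^0\|^2+\gamma^2\|d\|^2$ is the average of $\|z-y^0\|^2$ and $\|z'-y^0\|^2$. Writing $\bar\Phi$ for the average of $\Phi(z,\Sigma)$ and $\Phi(z',\Sigma')$, we obtain

$$\Phi(\bar z,\Sigma_1)\le\bar\Phi-\sum_i\log\frac{(1+R_i)^2}{4R_i},\qquad \Phi(\bar z,\Sigma_2)\le\bar\Phi-\log\big(1+\|d\|_{G^{-1}}^2\big).$$

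Every term of the sum is nonnegative. If $\|v\|_{\Sigma'}\le\frac12\|v\|_\Sigma$, then some $R_i\le1/2$, and the sum is at least $\log(9/8)$. Otherwise, the hypothesis and (7) give

$$\|d\|_{G^{-1}}^2\ge\frac{\langle v,d\rangle^2}{\|v\|_G^2}\ge\frac{\|v\|_{\Sigma'}}{4\|v\|_\Sigma}\ge\frac18.$$

In both cases, optimality yields $\Phi(z,\Sigma)\le\bar\Phi-\log(9/8)$, which is the claim. □

### 4.2 The procedure and its complexity

**Reduction Procedure** $\mathcal R(F,y^0,\mu,\delta)$

**Input:** $\mu,\delta>0$, a $\mu$-strongly convex $F$, and $y^0$ with $F(y^0)-\min F\le\mu\delta^2/2$.

0) Set $\varepsilon=\mu\delta^2/32$ and $N=1$.

1) Begin a *trial*: set $y=y^0$, $H=I$, $\mathcal C=\emptyset$, and
$$\gamma=\frac\delta{\sqrt N},\qquad M=\frac{\mu N^{7/2}}{128\,\delta}.$$

2) If $\mathcal C$ has $8N$ cuts or has no feasible pair, output $y$ and **stop**. Otherwise, find an optimal pair $(z,\Sigma)$, set $x=y+(z-y)/N$, and take the Newton step for $F$ at $(x,H,M)$.

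3) Perform one of the following, and then go to step 2 unless the trial is abandoned.

 3.a) If the step is rejected, replace $H$ by the output of the Metric Update Procedure. If the updates of this trial are about to make their $(N+1)$-st oracle call in total, abandon the trial, set $N\leftarrow2N$, and go to step 1.

 3.b) If the step is accepted and $F(\tilde y)\le F(y)-\varepsilon/(2N)$, set $y\leftarrow\tilde y$.

 3.c) Otherwise, append the cut $\langle v,\cdot\rangle\le\langle v,z\rangle$ to $\mathcal C$.

**end**

**Proposition 4.2.** *The Reduction Procedure makes $\mathcal O(\mathcal N(\mu/\delta))$ oracle calls, and its output satisfies*

$$F(y)-\min F\le\varepsilon=\frac\mu2\Big(\frac\delta4\Big)^2.$$

*Proof.* The initial gap is at most $16\varepsilon$, so a trial performs step 3.b at most $32N$ times. It performs step 3.c at most $8N$ times and step 3.a at most $N+1$ times. Its metric updates make at most $N$ calls. Hence a trial makes $\mathcal O(N)$ calls.

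The updates of a trial form a chain. This remains true if an interrupted update is allowed to finish, which it does by Lemma 3.1. By Proposition 3.4, a trial with $M\ge C_0\Lambda_N$ is therefore not abandoned. This inequality holds once $N\ge\mathcal N(\mu/(128C_0\delta))$. Since $N$ doubles between trials, the bound on the number of calls follows from Lemma A.1(a).

Now consider the last trial, and let $u_*$ minimize $F$. Strong convexity gives $\|u_*-y^0\|\le\delta$. Suppose the output has gap greater than $\varepsilon$. Then so does every $y$ of this trial.

At an execution of step 3.c, let $y'=y+(u_*-y)/N$. Then $y'-\tilde y=(u_*-z)/N-s$. By convexity and the inclusion $v\in\partial F(\tilde y)$,

$$F(y)-\frac\varepsilon N>F(y')\ge F(\tilde y)+\frac1N\langle v,u_*-z\rangle-\langle v,s\rangle.$$

In step 3.c we have $F(\tilde y)>F(y)-\varepsilon/(2N)$. Apply Lemma 2.4(a) with $r=\gamma/N$, for which $2Mr^3=\varepsilon/(2N)$. This gives

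$$\frac1N\langle v,u_*-z\rangle<\langle v,s\rangle-\frac\varepsilon{2N}\le-\frac\gamma N\|v\|_{H^{-1}}.\tag{8}$$

In particular, $v\ne0$.

Let $\bar H$ be the final metric. It dominates every earlier metric of the trial, so (8) shows that $(u_*,\bar H^{-1})$ is feasible for all the cuts. There were at most $N$ updates, each of which doubled the determinant. Since $\bar H^{-1}\preceq I$,

$$\Phi(u_*,\bar H^{-1})\le N+N\log2<1.7N.$$

Because a feasible pair exists throughout, the trial stopped with $8N$ cuts. By Lemma 4.1, each cut raised the minimum of $\Phi$ by at least $2\log(9/8)$. The final minimum is thus at least $16N\log(9/8)>1.8N$, a contradiction. □

## 5 The VM-NPE method

In this section we place the Reduction Procedure inside an HPE scheme and prove the main result. The following procedure computes an approximate proximal point together with an exact subgradient.

**Proximal Procedure** $\mathcal P(\bar x,w,\mu,\rho)$

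0) Set $F_0=f+\frac\mu2\|\cdot-\bar x\|^2$ and $\delta=9\rho$. Repeat five times: $w\leftarrow\mathcal R(F_0,w,\mu,\delta)$ and then $\delta\leftarrow\delta/4$.

1) Set $w_0=w$, $\mu^{(i)}=2^i\mu$ and $\delta_i=4^{-i}\delta$ for $i\ge0$. Let $m\ge0$ be the least index with $\mu^{(m)}\ge L\delta_m$.

2) For $i=0,\dots,m-1$, set
$$w_{i+1}=\mathcal R(F_i,w_i,\mu^{(i)},\delta_i),\qquad F_{i+1}=F_i+\frac{\mu^{(i)}}2\|\cdot-w_{i+1}\|^2.$$

3) Take the Newton step for $F_m$ at $(w_m,I,L)$, obtaining a point $y$ and $\xi\in\partial F_m(y)$. Output $y$ and
$$v=\xi-\mu(y-\bar x)-\sum_{i<m}\mu^{(i)}(y-w_{i+1}).$$

**end**

**Variable Metric Newton Proximal Extragradient (VM-NPE) Method**

0) Let $x_0\in\Omega$ be given. Take the Newton step for $f$ at $(x_0,I,L)$, obtaining $\hat y_0$ and $\hat v_0\in\partial f(\hat y_0)$. Set $\rho_0=\|\hat y_0-x_0\|$. If $\rho_0=0$, **stop**. Otherwise set $\kappa_0=L$, $\mu_0=L\rho_0$ and $j=0$.

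1) Set
$$x_{j+1}=x_j-\frac{\hat v_j}{\mu_j},\qquad \rho_{j+1}=\max\Big\{\|\hat y_j-x_j\|,\frac{\rho_j}2\Big\},\qquad \kappa_{j+1}=\frac{\kappa_j}2,\qquad \mu_{j+1}=\kappa_{j+1}\rho_{j+1}.$$

2) Compute $(\hat y_{j+1},\hat v_{j+1})=\mathcal P(x_{j+1},\hat y_j,\mu_{j+1},\rho_{j+1})$.

3) Set $j\leftarrow j+1$ and go to step 1.

**end**

We comment on the method before analyzing it. First, it uses no target accuracy, no bound on $d_0$, and no information on the profile other than $L$. Second, it is deterministic once ties are broken by a fixed rule. Third, an initial point outside $\Omega$ can be replaced by its projection, which is no farther from $X_*$. Fourth, if $\rho_0=0$, then $\hat v_0=0$ and $x_0\in X_*$. We exclude this trivial case.

For $k\ge2$, let $(y_k,v_k)$ be the last pair $(\hat y_j,\hat v_j)$ completed within the first $k$ oracle calls. Our main result is the following.

**Theorem 5.1.** *Assume C.1–C.4, and let $d_0$ be the distance from $x_0$ to $X_*$. For every $\beta>0$ there is a constant $C$, depending only on $\beta$, such that the following statements hold for every $\beta$-regular majorant $\{\Lambda_k\}$.*

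*a) For every $k\ge2$, we have $v_k\in\partial f(y_k)$ and*

$$f(y_k)-f_*\le C\,\frac{\Lambda_kd_0^3}{k^{7/2}},\qquad \|v_k\|\le C\,\frac{\Lambda_kd_0^2}{k^{7/2}}.$$

*b) We have*

$$\sum_{k=2}^\infty\frac1k\left(\frac{k^{7/2}\,[f(y_k)-f_*]}{\Lambda_k}\right)^{2/3}\le Cd_0^2,\qquad \sum_{k=2}^\infty\frac{k^{5/2}\|v_k\|}{\Lambda_k}\le Cd_0^2.$$

The proof rests on two lemmas.

**Lemma 5.2.** *Suppose that $\kappa:=\mu/\rho\le L$ and that $F_0$ has a subgradient of norm at most $9\mu\rho$ at the input point $w$. Then $\mathcal P(\bar x,w,\mu,\rho)$ makes $\mathcal O(\mathcal N(\kappa))$ oracle calls, and its output satisfies*

$$v\in\partial f(y),\qquad \|v+\mu(y-\bar x)\|\le\mu\rho/2.$$

*Proof.* By strong convexity, the input satisfies $F_0(w)-\min F_0\le\mu(9\rho)^2/2$. Proposition 4.2 then shows that the five reductions in step 0 have valid inputs. It also shows that, with $\delta_0=9\rho/1024$, the inequality

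$$F_i(w_i)-\min F_i\le\mu^{(i)}\delta_i^2/2\tag{9}$$

holds for $i=0$.

The function $F_i$ is $\mu^{(i)}$-strongly convex. If (9) holds for some $i<m$, then Proposition 4.2 gives

$$F_i(w_{i+1})-\min F_i\le\mu^{(i)}\delta_{i+1}^2/2.\tag{10}$$

Since $F_{i+1}\ge F_i$, with equality at $w_{i+1}$, inequality (9) holds for $i+1$ as well.

By (9) and (10), the points $w_i$ and $w_{i+1}$ lie within $\delta_i$ and $\delta_i/4$, respectively, of the minimizer of $F_i$. Hence $\|w_{i+1}-w_i\|\le\frac54\delta_i$, and so $\|w_m-w_i\|\le\frac53\delta_i$ for $i\le m$. Lemma 2.4(b), inequality (9) and the choice of $m$ give

$$\|y-w_m\|\le3\delta_m,\qquad \|\xi\|\le\tfrac{27}2L\delta_m^2\le\tfrac{27}2\mu^{(m)}\delta_m\le\tfrac{27}2\mu\delta_0.$$

The vector $v$ is $\xi$ minus the gradient at $y$ of the quadratic added to $f$. Thus $v\in\partial f(y)$, and

$$\|v+\mu(y-\bar x)\|\le\frac{27}2\mu\delta_0+\frac{14}3\sum_{i<m}\mu^{(i)}\delta_{i+1}\le16\mu\delta_0\le\frac{\mu\rho}2.$$

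It remains to count the calls. Each reduction in step 0 has $\mu/\delta\ge\kappa/9$, so it costs $\mathcal O(\mathcal N(\kappa))$ by Lemma A.1(a). For $i<m$ we have $2^i\kappa\le\mu^{(i)}/\delta_i<L\le\Lambda_1$. By Lemma A.1(b), reduction $i$ of step 2 costs $\mathcal O(2^{-i/p}\mathcal N(\kappa))$. These costs sum to $\mathcal O(\mathcal N(\kappa))$, and step 3 adds two calls. □

**Lemma 5.3.** *Every use of $\mathcal P$ in the VM-NPE method satisfies the hypotheses of Lemma 5.2. Moreover, with $\Delta_j=f(\hat y_j)-f_*$,*

$$\sum_{j\ge0}\left(\frac{\Delta_j}{\kappa_j}\right)^{2/3}\le7d_0^2,\qquad \sum_{j\ge0}\frac{\|\hat v_j\|}{\kappa_j}\le40d_0^2.\tag{11}$$

*Proof.* We show by induction that

$$\hat v_j\in\partial f(\hat y_j),\qquad \|\hat v_j+\mu_j(\hat y_j-x_j)\|\le\mu_j\rho_j/2.\tag{12}$$

For $j=0$, this holds because the first Newton step is accepted. If (12) holds for $j$, then

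$$\|\hat y_j-x_{j+1}\|\le\rho_j/2\le\rho_{j+1},\qquad \|\hat v_j\|\le2\mu_j\rho_{j+1}.\tag{13}$$

Since $\mu_j\le4\mu_{j+1}$, we obtain

$$\|\hat v_j+\mu_{j+1}(\hat y_j-x_{j+1})\|\le9\mu_{j+1}\rho_{j+1}.$$

As $\kappa_{j+1}\le L$, Lemma 5.2 applies and gives (12) for $j+1$.

Let $x_*$ be the point of $X_*$ nearest to $x_0$. The definition of $x_{j+1}$ gives the identity

$$\|x_{j+1}-x_*\|^2-\|x_j-x_*\|^2=\|x_{j+1}-\hat y_j\|^2-\|x_j-\hat y_j\|^2-\frac2{\mu_j}\langle\hat v_j,\hat y_j-x_*\rangle.$$

Here $\langle\hat v_j,\hat y_j-x_*\rangle\ge\Delta_j$ and $\|x_j-\hat y_j\|^2\ge\rho_{j+1}^2-\rho_j^2/4$. Together with (13), this yields

$$\|x_{j+1}-x_*\|^2+\rho_{j+1}^2+\frac{\rho_j^2}2+\frac{2\Delta_j}{\mu_j}\le\|x_j-x_*\|^2+\rho_j^2.$$

By Lemma 2.4(b), $\rho_0\le3d_0$. Summing over $j$, we get

$$\sum_{j\ge0}\left(\frac{\rho_j^2}2+\frac{2\Delta_j}{\mu_j}\right)\le10d_0^2.$$

Finally, (13) and the weighted arithmetic–geometric mean inequality give

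$$\left(\frac{\Delta_j}{\kappa_j}\right)^{2/3}=(\rho_j^2)^{1/3}\left(\frac{\Delta_j}{\mu_j}\right)^{2/3}\le\frac{\rho_j^2}3+\frac{2\Delta_j}{3\mu_j},\qquad \frac{\|\hat v_j\|}{\kappa_j}\le2\rho_j\rho_{j+1}\le\rho_j^2+\rho_{j+1}^2.$$

The last two displays imply (11). □

**Proof of Theorem 5.1.** Let $T_j$ be the number of calls made when $(\hat y_j,\hat v_j)$ is completed. Then $T_0=2$, the sequence $\{T_j\}$ is strictly increasing, and $(y_k,v_k)=(\hat y_j,\hat v_j)$ for $T_j\le k<T_{j+1}$. By Lemmas 5.2 and A.1,

$$T_{j+1}=\mathcal O\Big(\sum_{i=0}^{j+1}\mathcal N(\kappa_i)\Big)=\mathcal O(\mathcal N(\kappa_{j+1})).$$

Hence $T_{j+1}\le C_1\mathcal N(\kappa_j)$ for some $C_1\ge1$ depending only on $\beta$. We claim that

$$\kappa_j\le C_2\,\omega_k\quad\text{whenever }T_j\le k<T_{j+1},\qquad C_2:=(2C_1)^p.\tag{14}$$

Let $t=\kappa_j/\omega_k$. We may assume $t\ge1$. Since $\mathcal N(\omega_k)=k$ and $\kappa_j\le\Lambda_1$, Lemma A.1(b) gives

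$$k<C_1\mathcal N(t\omega_k)\le2C_1t^{-1/p}k.$$

This proves (14). Statement a) now follows from (12), (14) and the bounds that (11) places on single terms.

For b), let $\alpha\in\{2/3,1\}$ and $l=T_{j+1}-1$. By (4), by (14) at the index $l$, and because $7\alpha/2\ge1$,

$$\sum_{k=T_j}^{l}\frac1k\left(\frac{\kappa_j}{\omega_k}\right)^\alpha\le C_2^\alpha\sum_{k=1}^l\frac1k\left(\frac kl\right)^{7\alpha/2}\le C_2^\alpha.$$

Group the terms of each series in b) according to $j$. The last display shows that each series is at most $C_2$ times the corresponding series in (11). □

## 6 Lower bounds for whole convergence curves

In this section we show that the series in Theorem 5.1(b) are sharp for deterministic methods. We take $h=0$, $\Omega=\mathbb E$ and $x_0=0$. A deterministic method chooses its $t$-th query from the first $t-1$ answers, and its output $y_k$ from the first $k$ answers.

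The construction is a direct sum of cubic chain functions of the kind used in [2], with one chain for each dyadic range of $k$.

**Theorem 6.1.** *Let $\{\Lambda_k\}$ be $\beta$-regular and $\omega_k=\Lambda_k/k^{7/2}$. Let $K\ge2$, $\dim\mathbb E\ge10K$, and $\eta_2\ge\dots\ge\eta_K>0$. For every deterministic method, each of the following statements holds for some convex $g$ that has a minimizer and satisfies $L_k\le\Lambda_k$ for all $k$:*

*a) $g(y_k)-\min g\ge\eta_k$ for $2\le k\le K$, and*

$$d_0^2=\mathcal O\left(\sum_{k=2}^K\frac1k\Big(\frac{\eta_k}{\omega_k}\Big)^{2/3}\right);$$

*b) $\|\nabla g(y_k)\|\ge\eta_k$ for $2\le k\le K$, and*

$$d_0^2=\mathcal O\left(\sum_{k=2}^K\frac1k\,\frac{\eta_k}{\omega_k}\right).$$

*Proof.* For $0\le j\le\lfloor\log_2K\rfloor$, let $D_j>0$ be a number to be chosen, and set

$$m_j=2^{j+2},\qquad c_j=\Lambda_{2m_j}/48,\qquad R_j=D_j/\sqrt{m_j}.$$

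Given orthonormal vectors $e_{j,i}$, $1\le i<m_j$, put $\xi_{j,i}(x)=\langle e_{j,i},x\rangle$, $\xi_{j,0}\equiv R_j$ and $\xi_{j,m_j}\equiv0$. Define

$$g=\sum_jg_j,\qquad g_j(x)=c_j\sum_{i=1}^{m_j}|\xi_{j,i-1}(x)-\xi_{j,i}(x)|^3.$$

By Jensen's inequality, $\min g_j=c_jR_j^3/m_j^2$, attained where $\xi_{j,i}=R_j(1-i/m_j)$. The functions $g_j$ depend on mutually orthogonal blocks of coordinates, so they have a common minimizer, and $d_0^2\le\sum_jD_j^2$.

We first check the profile. Let $P_j$ be the orthogonal projector onto block $j$. The linear part of the map $x\mapsto(\xi_{j,i-1}(x)-\xi_{j,i}(x))_i$ has norm at most $2$. The second derivative of $|t|^3$ is $6$-Lipschitz. Therefore

$$|\langle(g_j''(x)-g_j''(y))w,w\rangle|\le48c_j\|x-y\|\,\|P_jw\|^2=\Lambda_{2m_j}\|x-y\|\,\|P_jw\|^2.$$

Blocks $0,\dots,j$ have total dimension less than $2m_j$. Given $k$, let $V$ be the orthogonal complement of the blocks with $2m_j\le k$. Then $\operatorname{codim}V<k$, and every remaining block has $\Lambda_{2m_j}\le\Lambda_k$. Hence $L_k\le L(V)\le\Lambda_k$.

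Next we choose the vectors. Suppose the method has produced its $t$-th query, where $t\le K$. For every $j$ with $t<m_j$, choose a unit vector $e_{j,t}$ orthogonal to all vectors already chosen and to all queries and outputs so far. Answer the query using only the summands with $i\le t$, which are now determined. After $y_K$ is produced, choose the remaining vectors in the same way.

There are at most $2K$ queries and outputs and fewer than $8K$ vectors, so the dimension suffices. At the $t$-th query, every summand with $i>t$ vanishes together with its first two derivatives. The answers are therefore those of $g$. Moreover, $\xi_{j,i}(y_k)=0$ for $i\ge k+1$.

Now let $k\le K$, and take $j$ with $2^j\le k<2^{j+1}$, so that $k+1\le m_j/2$. At $y_k$, the first $k+1$ differences in block $j$ sum to $R_j$. Jensen's inequality gives

$$g(y_k)-\min g\ge\frac{c_jR_j^3}{(k+1)^2}-\frac{c_jR_j^3}{m_j^2}\ge\frac{3c_jD_j^3}{m_j^{7/2}}.$$

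For the gradient, let $\tau_i=\xi_{j,i-1}(y_k)-\xi_{j,i}(y_k)$ and $\pi_i=3c_j|\tau_i|\tau_i$. Then $\langle\nabla g(y_k),e_{j,i}\rangle=\pi_{i+1}-\pi_i$. Some $l\le k+1$ has $\tau_l\ge R_j/(k+1)$, while $\pi_{k+2}=0$. Summing over $l\le i\le k+1$ and using the Cauchy–Schwarz inequality, we obtain

$$\|\nabla g(y_k)\|\ge\frac{\pi_l}{\sqrt{k+1}}\ge\frac{3c_jD_j^2}{m_j^{7/2}}.$$

By (4), $3c_j/m_j^{7/2}\ge\omega_{2m_j}/2\ge c\,\omega_{2^j}$, where $c=8^{-p}/2$. Set $\eta_1=\eta_2$. Take $\alpha=2/3$ for a) and $\alpha=1$ for b), and choose

$$D_j^2=\left(\frac{\eta_{2^j}}{c\,\omega_{2^j}}\right)^\alpha.$$

Since $\eta_{2^j}\ge\eta_k$, the required lower bounds hold.

It remains to bound $\sum_jD_j^2$. The integers $k$ with $2^{j-1}<k\le2^j$ satisfy $\eta_k/\omega_k\ge2^{-p}\eta_{2^j}/\omega_{2^j}$, and their reciprocals sum to at least $1/2$. Hence

$$\sum_jD_j^2=\mathcal O\left(\sum_{k=1}^K\frac1k\Big(\frac{\eta_k}{\omega_k}\Big)^\alpha\right).$$

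The term with $k=1$ is at most twice the term with $k=2$, which completes the proof. □

Fix $D>0$ and the data of Theorem 6.1. Call the curve $\{\eta_k\}$ *unavoidable* if every deterministic method has error at least $\eta_k$, for all $2\le k\le K$, on some convex $g$ with $d_0\le D$ and profile bounded by $\{\Lambda_k\}$.

**Corollary 6.2.** *In the setting of Theorem 6.1, let $S=\sum_{k=2}^Kk^{-1}(\eta_k/\omega_k)^\alpha$. Here $\alpha=2/3$ if the error is the objective gap, and $\alpha=1$ if it is the gradient norm. There is $C$, depending only on $\beta$, such that*

$$S\le D^2/C\quad\Longrightarrow\quad\{\eta_k\}\text{ is unavoidable}\quad\Longrightarrow\quad S\le CD^2.$$

*Proof.* The first implication is Theorem 6.1. The second is Theorem 5.1(b), applied to the VM-NPE method with $L=\Lambda_1$. □

For a constant curve $\eta_k\equiv\eta$, (4) gives $S\le(\eta/\omega_K)^\alpha$. Thus both bounds of Theorem 5.1(a) are also optimal, up to constants, for deterministic methods on this class when $\dim\mathbb E\ge10k$.

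## 7 Applications

We now specialize Theorem 5.1, first to arbitrary profiles and then to decaying ones.

**Corollary 7.1.** *Under C.1–C.4, the VM-NPE method has the following properties.*

*a) With absolute constants,*

$$\sum_{k\ge2}k^{4/3}[f(y_k)-f_*]^{2/3}=\mathcal O(L^{2/3}d_0^2),\qquad \sum_{k\ge2}k^{5/2}\|v_k\|=\mathcal O(Ld_0^2).$$

*In particular, for every integer $K\ge2$ there is $k\in[K,K^2]$ such that*

$$f(y_k)-f_*=\mathcal O\left(\frac{Ld_0^3}{k^{7/2}\log^{3/2}k}\right),\qquad \|v_k\|=\mathcal O\left(\frac{Ld_0^2}{k^{7/2}\log k}\right).$$

*b) If $\beta>0$ and $L_k\le L/k^\beta$ for all $k$, then for every $k\ge2$,*

$$f(y_k)-f_*=\mathcal O\left(\frac{Ld_0^3}{k^{7/2+\beta}}\right),\qquad \|v_k\|=\mathcal O\left(\frac{Ld_0^2}{k^{7/2+\beta}}\right).$$

*Proof.* For a), apply Theorem 5.1(b) with the $1$-regular majorant $\Lambda_k\equiv L$. To find $k$, add the two series in that theorem and use $\sum_{k=K}^{K^2}1/k\ge\log K$. Note that $\log k\le2\log K$ in this range. For b), take $\Lambda_k=L/k^\beta$. □

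The next result bounds the profile for two standard models. Adding a convex quadratic to $g$ does not change the profile, so the eigenvalues of $g''$ itself need not decay.

**Proposition 7.2.** *Let $\Omega=\mathbb E$.*

*a) Let $g(x)=\phi(Ax)$, where $\phi$ is convex with $1$-Lipschitz Hessian. Then $L_k\le\sigma_1\sigma_k^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$.*

*b) Let $g(x)=\frac1m\sum_{i=1}^m\phi_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$ and each $\phi_i$ is convex with $1$-Lipschitz second derivative. Then $L_k$ is at most the $k$-th largest eigenvalue of $\frac1m\sum_ia_ia_i^T$.*

*Both sequences are extended by zeros.*

*Proof.* By the chain rule, $|\langle Ew,w\rangle|\le\langle Bw,w\rangle$ for all $E\in\mathcal E$. Here $B=\sigma_1A^TA$ in a), and $B=\frac1m\sum_ia_ia_i^T$ in b). Take $V$ orthogonal to the $k-1$ leading eigenvectors of $B$. □

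Polynomial decay of the eigenvalues in b) is the empirical form of the capacity condition used in kernel learning [5]. If these eigenvalues are at most $L/k^\beta$, Corollary 7.1(b) applies, although the method never sees the vectors $a_i$. We do not claim that the resulting rates are optimal within the subclasses of Proposition 7.2.

## 8 Concluding remarks

We close by describing the scope of the results.

First, Theorem 5.1 is a statement about oracle calls. The A-NPE method needs only inexact solutions of quadratically regularized subproblems. The VM-NPE method uses function values, and it solves cubic subproblems, eigenvalue problems and the ellipsoid problems (6) exactly. Its constants are large, and we make no claim about running time.

Second, for $\Lambda_k\equiv L$ the exponents in Theorem 5.1(a) are the known ones, as the lower bound of [2] requires. In that case the improvement lies in part b).

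Third, the constants grow with $\beta$. For profiles that decay faster than every power of $k$, Theorem 5.1 gives every polynomial rate but does not identify the optimal one.

Finally, Theorem 6.1 covers deterministic methods only. We leave its extension to randomized methods open.

## A Auxiliary technical results

**Lemma A.1.** *Let $\{\Lambda_k\}$ be $\beta$-regular, $\kappa>0$ and $t\ge1$. Then:*

*a) $\mathcal N(\kappa/t)\le2t\,\mathcal N(\kappa)$;*

*b) if $t\kappa\le\Lambda_1$, then $\mathcal N(t\kappa)\le2t^{-1/p}\mathcal N(\kappa)$.*

*Proof.* Let $N=\mathcal N(\kappa)$. By (4), $\omega_{\lceil t\rceil N}\le\omega_N/t\le\kappa/t$, which proves a).

For b), let $k=\max\{\mathcal N(t\kappa)-1,1\}\le N$. If $\mathcal N(t\kappa)\ge2$, then $\omega_k\ge t\kappa$ by minimality. Otherwise $\omega_k=\Lambda_1\ge t\kappa$. In both cases (4) gives $t\le\omega_k/\omega_N\le(N/k)^p$. Hence $\mathcal N(t\kappa)\le2k\le2t^{-1/p}N$. □
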